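\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{Ass}[theorem]{Assumption}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\rd}{\,\mathrm{d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title[Divergence of the resolvent feedback]{On the divergence of the resolvent feedback for non-instantaneous impulsive fractional evolution equations of order $1<\alpha<2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
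\keywords{Approximate controllability, non-instantaneous impulses, fractional derivative, resolvent feedback, harmonic measure}
\subjclass[2020]{93B05, 34K37, 35R11, 30C85}

\begin{abstract}
Arora, Mohan and Dabas steer a non-instantaneous impulsive fractional system of order $1<\alpha<2$ by one linear regulator on each control interval, with a common regularization parameter $\lambda\downarrow0$. We show that this feedback can diverge, and we find its worst-case rate when the lengths $\ell_0,\dots,\ell_p$ of the control intervals are positive and nondecreasing. Let the $p$ impulses have durations $b_j>0$, and put
\[
\rho=\frac1\pi\sum_{j=1}^p\arccos\Big[\Big(\frac{\ell_j}{\ell_j+b_j}\Big)^{\alpha/(2-\alpha)}\Big].
\]
Under the hypotheses of their approximate controllability theorem, the terminal error is $o(\lambda^{-\rho})$. The exponent cannot be lowered, even for the linear fractional wave equation on a square with an injective control operator having a smooth symmetric kernel. For the same schedules, we determine exactly which powers $\lambda^{a_j}$, used on the successive intervals, make every such system approach all its targets. For the fractional wave equation on an interval, with bounded nonlinearity and impulses, a common parameter suffices.
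\end{abstract}
\maketitle

\section{Introduction}

A fractional evolution equation remembers the controls applied to it. This restricts what a control can achieve. L\"u and Zuazua \cite{LZ} proved that such equations cannot be brought to rest, and Chorfi, Et-tahri and Maniar \cite{CEM} recently found obstructions to terminal null controllability by bounded controls for orders below one. Approximate controllability, in contrast, often holds; see \cite{KW} for orders $1<\alpha<2$. A standard way to construct approximate controls is the resolvent method of Bashirov and Mahmudov \cite{BM,M}: one solves a linear regulator problem with a penalty $\lambda$ on the control and lets $\lambda\downarrow0$.

Non-instantaneous impulses, which prescribe the state during whole time intervals, were introduced by Hern\'andez and O'Regan \cite{HO} and were studied for fractional equations in \cite{WZL}. Arora, Mohan and Dabas applied the resolvent method to such systems in Banach spaces, for $\frac12<\alpha<1$ in \cite{AMD2} and for $1<\alpha<2$ in \cite{AMD}. The latter work concerns the system
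\begin{equation}\label{sys}
\left\{
\begin{aligned}
{}^C\mathrm D^\alpha_{0,t}x(t)&=Ax(t)+Bu(t)+f(t,x_{\varrho(t,x_t)}),&&t\in(s_j,\tau_{j+1}],\ 0\le j\le p,\\
x(t)&=h_j(t,x(\tau_j^-)),\quad x'(t)=h_j'(t,x(\tau_j^-)),&&t\in(\tau_j,s_j],\ 1\le j\le p,\\
x_0&=\psi\in\mathfrak B,\quad x'(0)=\eta.
\end{aligned}\right.
\end{equation}
Here
\begin{itemize}
\item $A$ generates a cosine family on a real separable reflexive Banach space $\X$ whose dual is strictly convex;
\item $B\in\mathcal L(\U;\X)$ for a separable Hilbert space $\U$;
\item $x_t$ is the history of $x$, which lies in a phase space $\mathfrak B$, and $\varrho$ describes the delay;
\item $p\ge1$ and $0=\tau_0=s_0<\tau_1\le s_1<\dots<\tau_p\le s_p<\tau_{p+1}=T$.
\end{itemize}
We write $\ell_j=\tau_{j+1}-s_j$ for the lengths of the control intervals and $b_j=s_j-\tau_j$ for the durations of the impulses.

The control in \cite{AMD} assigns a target $\xi_j$ to each time $\tau_{j+1}$ and uses on $[s_j,\tau_{j+1}]$ the regulator for this target, always with the same $\lambda$. The proof of \cite[Theorem 4.3]{AMD} asserts that $x(T)\to\xi_p$ as $\lambda\downarrow0$. It takes a weak limit of the controls on $[0,s_p]$, but the bound obtained there for their norms contains the factor $\lambda^{-1}$. These controls are in general unbounded, and each regulator has to cancel the memory of its predecessors.

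We determine how well it can do so when $\ell_0\le\dots\le\ell_p$. This covers all periodic schedules and leaves the $b_j$ arbitrary. The answer depends on the numbers
\begin{equation}\label{theta}
\theta_j=\frac2\pi\arcsin\Big[\Big(\frac{\ell_j}{\ell_j+b_j}\Big)^{\alpha/(2-\alpha)}\Big]\in(0,1],\qquad 1\le j\le p.
\end{equation}
For these schedules, and under the hypotheses of \cite[Theorem 4.3]{AMD}, we prove the following.
\begin{enumerate}
\item With a common parameter, the terminal error is $o(\lambda^{-\rho})$, where $\rho=\frac12\sum_j(1-\theta_j)$. If all $b_j>0$, this exponent is attained by a linear fractional wave equation on a square.
\item A common parameter makes every system approach all its targets if and only if all impulses are instantaneous.
\item If all $b_j>0$, the parameters $\lambda_j=\lambda^{a_j}$ make every system approach all its targets if and only if $a_j\ge a_{j-1}/\theta_j$ for all $j$.
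\end{enumerate}
For instance, let $\alpha=3/2$ and $b_j=\ell_j$. Each impulse can then multiply the error by about $\lambda^{-0.46}$, and convergence for every system requires $a_j/a_{j-1}\ge12.53\ldots$. Our examples are approximately controllable. They refute the convergence of the control constructed in \cite{AMD}, not the statement of \cite[Theorem 4.3]{AMD}. We know of no earlier divergence example or sharp rate for this feedback.

The upper bound uses two tools. The first is a product formula of d'Alembert type, which replaces the semigroup law; a functional equation for fractional cosine functions was found earlier by Mei, Peng and Jia \cite{MPJ}. The second is the classical two-constants argument. See \cite{Tr} for its role in analytic continuation and \cite{KST} for an application to fractional inverse problems. The lower bound realizes a Chebyshev-type extremal function as an observation of the system, and combines it with a control that gives a large kick just before an impulse without changing the position at that time.

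Section \ref{s2} fixes the assumptions and the feedback. The two tools are developed in Section \ref{s3}. Sections \ref{s4} and \ref{s5} contain the upper and the lower bounds. Section \ref{s6} shows that the square cannot be replaced by an interval.

\section{Preliminaries}\label{s2}

Throughout the paper,
\[
\gamma=\frac\alpha2,\qquad \kappa=\frac{\alpha}{2-\alpha}>1,\qquad \vartheta=\frac{\pi}{2\kappa}=\frac\pi\alpha-\frac\pi2 .
\]
A hat denotes the Laplace transform, and $I^\alpha G(t)=\Gamma(\alpha)^{-1}\int_0^t(t-s)^{\alpha-1}G(s)\rd s$. Spaces are complexified when holomorphic functions occur.

\subsection{Solution operators}
Let the cosine family generated by $A$ be bounded by $M$. Let $\cC=\cC_\gamma$, $\mathcal T=\mathcal T_\gamma$ and $\mathcal S_\gamma$ be the subordinated families of \cite{AMD,ZH}, and put $\cK(t)=t^{\gamma-1}\mathcal S_\gamma(t)$. They are determined by
\[
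\widehat{\cK}(s)=(s^\alpha-A)^{-1},\qquad \widehat{\cC}(s)=s^{\alpha-1}\widehat\cK(s),\qquad \mathcal T(t)=\int_0^t\cC(s)\rd s .
\]
By \cite{ZH}, $\cC$ is strongly continuous with $\|\cC(t)\|\le M$, and $\cK$ is norm continuous with $\|\cK(t)\|\le Mt^{\alpha-1}/\Gamma(\alpha)$. If $A$ has compact resolvent, each $\cK(t)$ is compact.

The bound $\|z(z^2-A)^{-1}\|\le M/\re z$, applied to $z=s^\gamma$, gives
\begin{equation}\label{res}
\|\widehat\cK(s)\|\le \frac{C|s|^{-\alpha}}{\pi/\alpha-|\arg s|},\qquad |\arg s|<\frac\pi\alpha .
\end{equation}
By contour inversion, $\cK$ is therefore holomorphic for $|\arg t|<\vartheta$, and it is $O(|t|^{\alpha-1})$ on each smaller sector (cf. \cite{Ba}).

On an eigenvector of $-A$ with eigenvalue $\mu$, the operator $\cK(t)$ acts as multiplication by
\[
k_\mu(t)=t^{\alpha-1}E_{\alpha,\alpha}(-\mu t^\alpha),\qquad \widehat k_\mu(s)=(s^\alpha+\mu)^{-1}.
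\]
The asymptotic expansion of the Mittag-Leffler function \cite[Chapter 1]{Po} yields
\begin{equation}\label{ML}
|E_{\alpha,\alpha}(z)|\le Ce^{|z|^{1/\alpha}}\ \ (z\in\mathbb C),\qquad |E_{\alpha,\alpha}(-z)|\le \frac{C}{(1+|z|)^{2}}\ \ \Big(|\arg z|\le\frac{\pi(1-\gamma)}2\Big).
\end{equation}

For $d>0$, let $\cU_d=L^2((0,d),t^{\gamma-1}\mathrm dt;\U)$. This is the weight in the regulator problem of \cite{AMD}, with time reversed. Extension by zero embeds $\cU_d$ isometrically in $\cU_{d'}$ for $d<d'$. Put
\[
Lv=\int\cK(t)Bv(t)\rd t,
\]
and let $L_d$ be the restriction of $L$ to $\cU_d$. Its adjoint is $(L_d^*x^*)(t)=t^{1-\gamma}B^*\cK(t)^*x^*$, so that
\[
\|L_d^*x^*\|^2=\int_0^dt^{1-\gamma}\|B^*\cK(t)^*x^*\|^2\rd t .
\]

\subsection{Mild solutions and the feedback}
Set $\mathcal I(t)=\int_0^t\cK(t-s)[Bu(s)+f(s,x_{\varrho(s,x_s)})]\rd s$. A mild solution in the sense of \cite{AMD} has history $\psi$, equals $h_j(t,x(\tau_j^-))$ on $(\tau_j,s_j]$, and satisfies
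\begin{equation}\label{mild}
x(t)=\cC(t-s_j)h_j(s_j,x(\tau_j^-))+\mathcal T(t-s_j)h_j'(s_j,x(\tau_j^-))+\mathcal I(t)-\mathcal I(s_j)
\end{equation}
on $(s_j,\tau_{j+1}]$, with the convention $h_0=\psi(0)$, $h_0'=\eta$.

The proper solution concept for impulsive Caputo equations has been debated; see \cite{SSX}. We therefore treat at the same time the equation \emph{without} impulses, in which the control is merely switched off on each $(\tau_j,s_j]$. Its solutions satisfy $x(t)=\cC(t)\psi(0)+\mathcal T(t)\eta+\mathcal I(t)$ on $[0,T]$. We put $\sigma=1$ for \eqref{mild} and $\sigma=0$ for this second model. All results below hold for both.

Fix targets $\xi_j\in\X$ and parameters $\lambda_j=\e_j^2\in(0,1]$, $0\le j\le p$. For a control vanishing on the intervals $(\tau_j,s_j)$, write
\[
v_j=u(\tau_{j+1}-\cdot)\in\cU_{\ell_j},\qquad e_j=\xi_j-x(\tau_{j+1}).
\]
Define $M_{jj}=L_{\ell_j}$ and, for $i<j$,
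\[
M_{ji}v=\int_0^{\ell_i}\big[\cK(t+\tau_{j+1}-\tau_{i+1})-\sigma\cK(t+s_j-\tau_{i+1})\big]Bv(t)\rd t .
\]
The terms of $x(\tau_{j+1})$ that contain $Bu$ add up to $\sum_{i\le j}M_{ji}v_i$. Let $z_j$ be $\xi_j$ minus all the other terms. With $\mathscr J:\X\to\X^*$ the duality map, the \emph{resolvent feedback} is
\begin{equation}\label{fb}
v_j=L_{\ell_j}^*\mathscr J\big[(\lambda_jI+L_{\ell_j}L_{\ell_j}^*\mathscr J)^{-1}g_j\big],\qquad g_j=z_j-\sum_{i<j}M_{ji}v_i .
\end{equation}
The inverse exists by \cite[Lemma 2.2]{M}. For $\lambda_0=\dots=\lambda_p=\lambda$, this is the control (4.1) of \cite{AMD}.

Since $\mathscr J$ is homogeneous, the closed loop is described by the case $q_j=0$ of
\begin{equation}\label{loop}
e_j+\sum_{i\le j}M_{ji}v_i=z_j,\qquad \e_jv_j-\e_j^{-1}L_{\ell_j}^*\mathscr Je_j=q_j,\qquad 0\le j\le p .
\end{equation}
The sources $q_j\in\cU_{\ell_j}$ will be needed in Section \ref{s5}. If $\X$ is a Hilbert space, \eqref{loop} is linear. For given $(z_j,q_j)$ it then has a unique solution, found successively for the \emph{stages} $j=0,\dots,p$.

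Our upper bounds hold for every closed-loop mild solution. We do not revisit the existence of such solutions in the nonlinear case, which is the subject of \cite[Theorem 4.2]{AMD}.

\subsection{Assumptions}
\begin{Ass}\label{ass}\leavevmode
\begin{itemize}
\item[(R)] $A$ generates a bounded cosine family and has compact resolvent.
\item[(H0)] $\lambda(\lambda I+L_TL_T^*\mathscr J)^{-1}h\to0$ as $\lambda\downarrow0$, for each $h\in\X$.
\item[(F)] $\|f(t,\cdot)\|\le m_f(t)$ with $m_f\in L^1(0,T)$, and the maps $h_j(s_j,\cdot)$, $h_j'(s_j,\cdot)$ are bounded and continuous on $\X$.
\item[(S)] $0<\ell_0\le\ell_1\le\dots\le\ell_p$.
\end{itemize}
\end{Ass}
The first three conditions follow from the hypotheses used for \cite[Theorem 4.3]{AMD}. Condition (S) is additional.

Let $\Theta(r)=\frac2\pi\arcsin((1+r)^{-\kappa})$ for $r\ge0$, so that $\theta_j=\Theta(b_j/\ell_j)$. The function $\Theta$ decreases and $\Theta(0)=1$. By the Taylor series of $\arcsin$, it is a sum of log-convex functions, and hence log-convex. It follows that
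\begin{equation}\label{super}
\Theta(r+r')\ge\Theta(r)\Theta(r').
\end{equation}

\section{The fractional order linear problem}\label{s3}

For $t,d>0$ put
\[
W(t,d)=\frac{\alpha|\sin\pi\alpha|}{\pi}\,\frac{t^{\alpha-1}d^\alpha}{t^{2\alpha}-2t^\alpha d^\alpha\cos\pi\alpha+d^{2\alpha}} .
\]
This kernel is homogeneous of degree $-1$, and $0\le W(t,d)\le C/(t+d)$.

\begin{lem}\label{prod}
For all $t,d>0$ we have $\int_0^\infty W(t,r)\rd r=1$ and
\begin{equation}\label{dal}
\alpha\,\cC(d)\cK(t)=\cK(t+d)+\int_0^tW(r,d)\cK(t-r)\rd r-\int_0^dW(t,d-r)\cK(r)\rd r .
\end{equation}
\end{lem}
\begin{proof}
The left side of
\begin{equation}\label{sti}
\frac{\alpha z^{\alpha-1}}{z^\alpha-1}-\frac1{z-1}=\int_0^\infty\frac{W(r,1)}{z+r}\rd r
\end{equation}
is holomorphic and bounded on $\mathbb C\setminus(-\infty,0]$ and tends to zero at infinity. Its imaginary part at $-r\pm i0$ is $\mp\pi W(r,1)$. Cauchy's formula therefore proves \eqref{sti}. Letting $z\downarrow0$ and $z\uparrow\infty$ and using homogeneity, we obtain $\int_0^\infty W(t,r)\rd r=1$ and $\int_0^\infty W(r,d)\rd r=\alpha-1$.

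Both sides of \eqref{dal} are thus strongly continuous and polynomially bounded. We compare their Laplace transforms in $(t,d)$ at positive points $s\ne s'$. By \eqref{sti}, the transform of $W$ is
\[
\widehat W(s,s')=\int_0^\infty\frac{W(r,1)}{s'+sr}\rd r=\frac{\alpha s'^{\,\alpha-1}}{s'^{\,\alpha}-s^\alpha}-\frac1{s'-s}.
\]
The right side of \eqref{dal} has the transform $\big((s'-s)^{-1}+\widehat W\big)\big(\widehat\cK(s)-\widehat\cK(s')\big)$. By the resolvent identity, this equals $\alpha s'^{\,\alpha-1}\widehat\cK(s')\widehat\cK(s)$, which is the transform of the left side.
\end{proof}

We next express the free continuation of a controlled state through its present value, an average of its past values, and a control acting only in the future.

\begin{lem}\label{cont}
Let $u(\tau-\cdot)\in\cU_\tau$ and $y(t)=\int_0^t\cK(t-s)Bu(s)\rd s$. For each $d>0$,
\[
\int_0^\tau\cK(\tau+d-s)Bu(s)\rd s=\alpha\,\cC(d)y(\tau)+R_\tau(d),
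\]
where
\[
R_\tau(d)=L\tilde v-\int_0^\tau W(r,d)y(\tau-r)\rd r,\qquad \|\tilde v\|_{\cU_d}\le C\|u(\tau-\cdot)\|_{\cU_\tau},
\]
and $C$ depends only on $\alpha$.
\end{lem}
\begin{proof}
Apply \eqref{dal} to $Bu(\tau-t)$ and integrate over $0<t<\tau$. This gives the identity with $\tilde v(r)=\int_0^\tau W(t,d-r)u(\tau-t)\rd t$ for $0<r<d$. By the Cauchy--Schwarz inequality,
\[
\|\tilde v(r)\|^2\le C\|u(\tau-\cdot)\|^2_{\cU_\tau}\int_0^\infty\frac{t^{1-\gamma}\rd t}{(t+d-r)^2}\le C(d-r)^{-\gamma}\|u(\tau-\cdot)\|^2_{\cU_\tau}.
\]
Finally, $\int_0^dr^{\gamma-1}(d-r)^{-\gamma}\rd r=\pi/\sin\pi\gamma$.
\end{proof}

\begin{lem}\label{interp}
Let $0<\ell\le d$ and $\theta=\frac2\pi\arcsin((\ell/d)^\kappa)$. Then
\[
\|L_d^*x^*\|\le C\|L_\ell^*x^*\|^\theta\|x^*\|^{1-\theta},\qquad x^*\in\X^*,
\]
where $C$ depends only on $\alpha,\ell,d,M$ and an upper bound for $\|B\|$.
\end{lem}
\begin{proof}
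We may assume that $\ell<d$ and $\|x^*\|=1$. It suffices to show that $\|L_\ell^*x^*\|\le e^{-N}$ with $N\ge1$ implies $\|L_d^*x^*\|\le Ce^{-\theta N}$. Put
\[
G(t)=B^*\cK(t)^*x^*,\qquad H(t)=e^{-t/\cos\vartheta}G(t),\qquad \kappa'=\kappa+\frac1N,\qquad \phi=\frac{\pi}{2\kappa'} .
\]
Then $\vartheta-\phi\ge c/N$, and $H$ is bounded and continuous on the closed sector $|\arg t|\le\phi$.

The Laplace transform of $r\mapsto G(re^{\pm i\phi})$ is $e^{\mp i\phi}\widehat G(se^{\mp i\phi})$. On the line $\re s=1$ we have $\pi/2-|\arg s|\ge1/|s|$. By \eqref{res}, the norm of the transform on this line is at most
\[
\frac{C|s|^{-\alpha}}{N^{-1}+|s|^{-1}}\le\frac{C}{1+|s|/N}.
\]
Since $\U$ is a Hilbert space, Plancherel's theorem gives
\begin{equation}\label{rays}
\int_0^\infty\|H(re^{\pm i\phi})\|^2\rd r\le CN .
\end{equation}

The map $t\mapsto(t^{2\kappa'}-\ell^{2\kappa'})^{1/2}$ sends the slit sector $\{|\arg t|<\phi\}\setminus(0,\ell]$ conformally onto the right half-plane. Let $\mathsf m$ be the harmonic measure of this domain at a point $t\in[d_1,d]$, where $d_1=\sqrt{\ell d}$. The Poisson kernel of the half-plane shows that the slit has measure
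\[
\theta'(t)=\frac2\pi\arcsin\big((\ell/t)^{\kappa'}\big)\ge\theta+c(d-t)-\frac CN .
\]
It also shows that the density of $\mathsf m$ is at most $C$ on the two rays, and at most $Cr(\ell-r)^{-1/2}$ at a point $r$ of the slit. H\"older's inequality with exponents $4$ and $4/3$ gives
\[
\int_{\rm slit}\|H\|^{1/2}\rd\mathsf m\le C\|L_\ell^*x^*\|^{1/2}\le Ce^{-N/2}.
\]

The function $\log\|H\|$ is subharmonic and bounded above, so $\log\|H(t)\|\le\int\log\|H\|\rd\mathsf m$. We apply Jensen's inequality separately on the slit and on the rays, and use \eqref{rays}. This yields
\[
\|G(t)\|^2\le CNe^{-2N\theta'(t)}\le CNe^{-2cN(d-t)}e^{-2\theta N}.
\]
Hence $\int_{d_1}^d\|G\|^2\rd t\le Ce^{-2\theta N}$. The same argument with the shorter slit $(0,\ell d_1/d]$ and $t\in[\ell,d_1]$ gives the same bound for $\int_\ell^{d_1}\|G\|^2\rd t$. The interval $(0,\ell)$ is covered by the hypothesis.
\end{proof}

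Under (H0), the range of $L_T$ is dense. By Lemma \ref{interp}, $L_\ell^*$ is then injective for every $\ell>0$, so every $L_\ell$ has dense range.

\section{Error estimates for the fractional order impulsive system}\label{s4}

For a solution of \eqref{loop}, put $\cE_j=(\|e_j\|^2+\e_j^2\|v_j\|^2)^{1/2}$. We shall use the seminorms
\[
\cN_j(z)=\sup\big\{|\langle z,x^*\rangle|:\ \|x^*\|\le1,\ \|L_{\ell_j}^*x^*\|\le\e_j\big\}.
\]
They satisfy $\cN_j(z)\le\|z-Lv\|+\e_j\|v\|$ for all $v\in\cU_{\ell_j}$. Under (H0), therefore, $\cN_j\to0$ uniformly on compact sets as $\e_j\to0$.

Pairing $e_j+Lv_j=g_j$ with $\mathscr Je_j$ and using \eqref{loop}, we get
\[
\cE_j^2=\langle g_j,\mathscr Je_j\rangle+(\e_jv_j,q_j).
\]
Moreover, $\|\mathscr Je_j\|\le\cE_j$ and $\|L_{\ell_j}^*\mathscr Je_j\|\le\e_j(\cE_j+\|q_j\|)$. Thus $\cE_j^2\le(\cE_j+\|q_j\|)\cN_j(g_j)+\cE_j\|q_j\|$, which implies
\begin{equation}\label{energy}
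\cE_j\le2\cN_j(g_j)+\|q_j\|.
\end{equation}
For $i<j$, write $\theta_{ij}=\theta_{i+1}\cdots\theta_j$.

\begin{lem}\label{key}
Assume (R) and (S). Every solution of \eqref{loop} satisfies
\[
\cE_j\le C\Big(\|q_j\|+\sum_{i\le j}\sup_{0\le d\le T}\cN_j(\cC(d)z_i)+\sum_{i<j}\big(1+\e_j^{\theta_{ij}}\e_i^{-1}\big)\cE_i\Big).
\]
The constant depends only on $\alpha$, $M$, the schedule and an upper bound for $\|B\|$.
\end{lem}
\begin{proof}
Fix $j$ and write $\cN=\cN_j$. For $i\le j$, put $D_i=\ell_j+b_i+\dots+b_j\le T$. By (S) and \eqref{super}, $\Theta((b_{i+1}+\dots+b_j)/\ell_j)\ge\theta_{ij}$. Lemma \ref{interp} therefore gives
\begin{equation}\label{NL}
\cN(Lv)\le C\e_j^{\theta_{ij}}\|v\|,\qquad v\in\cU_{D_{i+1}},\quad i<j .
\end{equation}

Let $u$ be the control made up of the $v_i$. Define
\[
y(t)=\int_0^t\cK(t-s)Bu(s)\rd s,\qquad F_i(d)=\int_0^{\tau_i}\cK(\tau_i+d-s)Bu(s)\rd s,
\]
and
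\[
S=\sum_{i<j}\Big(\sup_{0\le d\le T}\cN(\cC(d)z_i)+\|e_i\|+\e_j^{\theta_{ij}}\|v_i\|\Big).
\]
We claim that, for $0\le i\le j$,
\begin{equation}\label{ind}
\int_0^{\tau_i}\cN(y(t))\rd t+\int_0^{D_i}\cN(F_i(t))\rd t+\sup_{0<d\le D_i}d\,\cN(F_i(d))+\cN(F_i(0))\le CS .
\end{equation}
For $i=0$ the left side vanishes. Assume \eqref{ind} for some $i<j$.

\medskip\noindent\textbf{Step (1):} \emph{The past states.}
On $(\tau_i,s_i]$ we have $y(t)=F_i(t-\tau_i)$. On $(s_i,\tau_{i+1})$ there is the additional term $\int_{s_i}^t\cK(t-s)Bu(s)\rd s$. Since $\ell_i\le\ell_j$, the seminorm of this term is at most
\[
\e_j\Big(\int_{s_i}^t(t-s)^{\gamma-1}\|u(s)\|^2\rd s\Big)^{1/2}.
\]
The integral of this expression over $t\in(s_i,\tau_{i+1})$ is at most $C\e_j\|v_i\|\le CS$. Also $\tau_{i+1}-\tau_i\le D_i$ by (S). Hence $\int_0^{\tau_{i+1}}\cN(y(t))\rd t\le CS$.

\medskip\noindent\textbf{Step (2):} \emph{The free continuation.}
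The first equation of \eqref{loop} reads $y(\tau_{i+1})-\sigma y(s_i)=z_i-e_i$. Apply Lemma \ref{cont} at $\tau=\tau_{i+1}$ and at $\tau=s_i$. Since $u=0$ on $(\tau_i,s_i)$, we obtain
\begin{equation}\label{rec}
F_{i+1}(d)=\sigma F_i(d+b_i)+\alpha\,\cC(d)(z_i-e_i)+R_{\tau_{i+1}}(d)-\sigma R_{s_i}(d).
\end{equation}
Let $0<d\le D_{i+1}$, so that $d+b_i\le D_i$. The weight $t^{\gamma-1}$ decreases, so $\|u(\tau-\cdot)\|_{\cU_\tau}\le\sum_{n\le i}\|v_n\|$ for both values of $\tau$. Also $\theta_{nj}\le\theta_{ij}$ for $n\le i$. By \eqref{NL},
\[
\cN(R_\tau(d))\le CS+\int_0^\tau W(r,d)\cN(y(\tau-r))\rd r .
\]
By Step (1), the last integral is at most $CS/d$. By Lemma \ref{prod}, its integral with respect to $d$ is at most $CS$. Thus \eqref{rec} bounds the second and third terms of \eqref{ind} for $i+1$. The fourth is bounded because $F_{i+1}(0)=\sigma F_i(b_i)+z_i-e_i$. This proves \eqref{ind}.

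\medskip
Finally, $g_j=z_j-F_j(D_j)+\sigma F_j(b_j)$, so $\cN(g_j)\le\cN(z_j)+CS$. The lemma follows from \eqref{energy}.
\end{proof}

\begin{theorem}\label{upper}
Let Assumption \ref{ass} hold, and let $\lambda_j=\lambda^{a_j}$ with $a_j>0$. Put
\[
\rho_j=\frac12\sum_{i=1}^j(a_{i-1}-\theta_ia_i)^+,\qquad 0\le j\le p .
\]
For fixed initial data and targets, every family of closed-loop mild solutions $x^\lambda$ satisfies
\[
\|x^\lambda(\tau_{j+1})-\xi_j\|=o(\lambda^{-\rho_j})\quad\text{as }\lambda\downarrow0,\qquad 0\le j\le p .
\]
In particular, all the errors tend to zero if $a_{j-1}\le\theta_ja_j$ for $1\le j\le p$.
\end{theorem}
\begin{proof}
We prove $\cE_j=o(\lambda^{-\rho_j})$ by induction on $j$. For $i<j$,
\begin{equation}\label{tele}
a_i-\theta_{ij}a_j=\sum_{n=i+1}^j\theta_{i+1}\cdots\theta_{n-1}(a_{n-1}-\theta_na_n)\le2(\rho_j-\rho_i).
\end{equation}
Hence the last sum in Lemma \ref{key} is $o(\lambda^{-\rho_j})$. The $z_i$ are bounded by (F), which settles the case $\rho_j>0$.

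Suppose that $\rho_j=0$. By the induction hypothesis, $x^\lambda(\tau_i)\to\xi_{i-1}$ for $1\le i\le j$, so the impulse terms in $z_0,\dots,z_j$ converge. The terms containing $f$ lie in a fixed compact set, because $\cK$ is a uniform limit on $[0,T]$ of step functions whose values are compact operators and $m_f\in L^1$. Thus the vectors $\cC(d)z_i$, with $i\le j$ and $0\le d\le T$, lie within distance $o(1)$ of a compact set. By (H0), the first sum in Lemma \ref{key} tends to zero.
\end{proof}

\section{Sharpness of the estimates}\label{s5}

In this section $\Omega=(0,\pi)^2$, $\X=\U=L^2(\Omega)$, and $A$ is the Dirichlet Laplacian. We take $f=0$, $h_j=0$, $\psi=0$ and $\eta=0$, so that $z_j=\xi_j$.

We call $B$ \emph{admissible} if it is an injective integral operator with a symmetric kernel in $C^\infty(\overline\Omega\times\overline\Omega)$. For such $B$ the operator $L_T^*$ is injective, because $t^{1-\alpha}\cK(t)\to I/\Gamma(\alpha)$ strongly as $t\downarrow0$. The spectral theorem for $L_TL_T^*$ then gives (H0). Conditions (R) and (F) also hold.

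\begin{theorem}\label{lower}
Assume (S), and let $b_j>0$ for all $1\le j\le p$. There are an admissible $B$ and $\xi_0\in C^\infty(\overline\Omega)$ such that, with $\xi_1=\dots=\xi_p=0$ and $\lambda_0=\dots=\lambda_p=\lambda$,
\[
\limsup_{\lambda\downarrow0}\frac{\log\|x^\lambda(T)-\xi_p\|}{\log(1/\lambda)}=\frac12\sum_{j=1}^p(1-\theta_j)=\frac1\pi\sum_{j=1}^p\arccos\Big[\Big(\frac{\ell_j}{\ell_j+b_j}\Big)^{\kappa}\Big].
\]
\end{theorem}

\begin{theorem}\label{graded}
Assume (S), and let $\lambda_i=\lambda^{a_i}$ with $a_i>0$. Suppose that $b_j>0$ and $a_{j-1}>\theta_ja_j$ for some $j\ge1$. There are an admissible $B$ and smooth targets for which $\|x^\lambda(\tau_{j+1})-\xi_j\|$ is unbounded as $\lambda\downarrow0$.
\end{theorem}

We first construct a finite-dimensional example for each small $\lambda$, and then take a direct sum. Write
\[
\e=\sqrt\lambda=e^{-N}.
\]
The symbol $o(1)$ refers to $\e\downarrow0$.

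Let $\Lambda=\{m_1^2+m_2^2:m_1,m_2\in\mathbb N\}$ be the set of eigenvalues of $-A$. For each $\mu\in\Lambda$, fix a corresponding element $\Psi_\mu$ of the standard orthonormal eigenbasis. List $\Lambda$ in increasing order and divide it into $2p$ \emph{classes} according to the index modulo $2p$.

\subsection{Approximation by modal responses}

\begin{lem}\label{disc}
Fix a class $\Lambda'$ and $P,\delta>0$. For small $\e$ and each $\mu\in[0,\e^{-\delta}/2]$, there are nodes $\nu_i\in\Lambda'\cap[N,\e^{-\delta}]$ and real weights $l_i$ such that
\[
\Big|k_\mu-\sum_il_ik_{\nu_i}\Big|+\Big|\mu k_\mu-\sum_il_i\nu_ik_{\nu_i}\Big|\le\e^P\quad\text{on }[0,T].
\]
Moreover, $\sum_i|l_i|\le\e^{-o(1)}$ uniformly in $\mu$.
\end{lem}
\begin{proof}
Put
\[
R=\max(\mu,N^\alpha),\quad H=RN^{-(\alpha-1)/2},\quad J=[\mu+H,\mu+2H],\quad n=\lceil P_1N/\log N\rceil,
\]
where the constant $P_1$ will be chosen below. For small $\e$, we have $J\subset[N,\e^{-\delta}]$. We claim that $J\cap\Lambda'$ contains $n$ points whose consecutive gaps are at least $g=HN^{-o(1)}/n$.

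Suppose first that $R\le N^4$. Comparison with the area shows that $\pi H/4+O(\sqrt R)\ge H/2$ pairs $(m_1,m_2)$ satisfy $m_1^2+m_2^2\in J$. An integer $m$ has $m^{o(1)}$ representations as a sum of two squares \cite[Chapter XVIII]{HW}. Hence $J\cap\Lambda'$ contains at least $HN^{-o(1)}$ distinct integers. This number is much larger than $n$, because $H\ge N^{(\alpha+1)/2}$. Choosing $n$ of these integers with equally spaced indices proves the claim.

If $R>N^4$, divide $J$ into $2n$ equal intervals. Their length is much larger than $\sqrt R$. Each of them contains at least $2p$ numbers $1+m^2$, and hence a point of $\Lambda'$. Take one such point from every second interval.

Let $l_i$ be the Lagrange weights at $\mu$ for these nodes. Then
\[
\sum_i|l_i|\le\sum_{i=1}^n\frac{(2H/g)^{n-1}}{(i-1)!\,(n-i)!}=\frac{(4H/g)^{n-1}}{(n-1)!}\le\big(N^{o(1)}\big)^n=e^{o(N)} .
\]
For a small fixed $c>0$, we have $(1+|\nu|)|k_\nu(t)|\le e^{CN}$ when $|\nu-\mu|\le cR$ and $0\le t\le T$. This follows from the first bound in \eqref{ML} if $\mu\le N^\alpha$, and from the second otherwise. Hermite's contour formula bounds both interpolation errors by
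\[
e^{CN}\Big(\frac{2H}{cR-2H}\Big)^n\le e^{CN-(\alpha-1)P_1N/3}.
\]
It remains to choose $P_1$ large.
\end{proof}

\begin{lem}\label{synth}
Fix a class $\Lambda'$, an angle $\vartheta'\in(\vartheta,\pi/2)$ and $P,\delta>0$. There is $m\in\mathbb N$ such that the following holds for all small $\e$. Let $G$ be holomorphic for $|\arg t|<\vartheta'$ and real on $(0,\infty)$, with $|G(t)|\le|t|^me^{-|t|}$. Then there are real numbers $c_\mu$, $\mu\in\Lambda'\cap[N,\e^{-\delta}]$, such that $\sum|c_\mu|\le\e^{-\delta}$ and
\[
\Big|I^\alpha G-\sum_\mu c_\mu k_\mu\Big|+\Big|G+\sum_\mu\mu c_\mu k_\mu\Big|\le\e^P\quad\text{on }[0,T].
\]
\end{lem}
\begin{proof}
Rotating the ray of integration extends $\widehat G$ to $|\arg s|\le\pi/2+\vartheta=\pi/\alpha$. On this sector, $|\widehat G(s)|\le C(1+|s|)^{-m-1}$ and $|\widehat G'(s)|\le C$, with $C$ independent of $G$. Cauchy's formula in the variable $s^\alpha$ gives
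\[
\widehat G(s)=\int_0^\infty\frac{\varpi(\mu)}{s^\alpha+\mu}\rd\mu,\qquad \varpi(\mu)=-\frac1\pi\im\widehat G(\mu^{1/\alpha}e^{i\pi/\alpha}).
\]
Since $\widehat G(0)$ is real, $|\varpi(\mu)|\le C\min(\mu^{1/\alpha},\mu^{-(m+1)/\alpha})$. By uniqueness of Laplace transforms, $G=\int k_\mu\varpi(\mu)\rd\mu$.

Let $\Pi$ be the signed measure with density $-\varpi(\mu)/\mu$ on $(0,\infty)$ and an atom of mass $\int_0^\infty\varpi(\mu)\mu^{-1}\mathrm d\mu$ at $0$. Its total variation is at most $C$. The identity $I^\alpha k_\mu=(k_0-k_\mu)/\mu$ shows that
\[
\int k_\mu\rd\Pi=I^\alpha G,\qquad \int\mu k_\mu\rd\Pi=-G .
\]
If $m$ is large, restricting $\Pi$ to $[0,\e^{-\delta}/2]$ changes both integrals by $O(\e^{P+1})$ on $[0,T]$. With a further error $\e^{P+1}$, we may replace the restriction by a finitely supported measure of no larger variation. Now apply Lemma \ref{disc}, with $P+1$, to each of its atoms.
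\end{proof}

\subsection{Amplification across one impulse}
A superscript on $L$ or $M_{ji}$ will indicate the operator used in place of $B$. The next lemma provides a control $w$ that is almost invisible at time $\tau_j$. Its memory at time $\tau_{j+1}$ has a comparatively large component in a direction $\varphi$ that the next regulator can hardly influence.

\begin{lem}\label{link}
Let $j\ge1$ and $b_j>0$. Fix $a,P>0$ and two different classes. For small $\e$ there are spaces $Y,Y'$, spanned by functions $\Psi_\mu$ from the respective classes with $N\le\mu\le\e^{-o(1)}$, unit vectors $\varphi\in Y$, $\varphi'\in Y'$, and operators $B_Y:\R^2\to Y$, $B_{Y'}:\R^2\to Y'$ with the following properties. For every fixed $n\ge0$, $\|A^nB_Y\|+\|A^nB_{Y'}\|\to0$. The control $w=(L^{Y'}_{\ell_{j-1}})^*\varphi'$ and the vector $\varphi$ satisfy
\begin{equation}\label{three}
\|(L^Y_{\ell_j})^*\varphi\|\le\e^a,\qquad \|L^Yw\|\le\e^P,\qquad |\langle M^Y_{j,j-1}w,\varphi\rangle|\ge\e^{a\theta_j+o(1)} .
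\end{equation}
\end{lem}
\begin{proof}
Write $\ell=\ell_j$ and $d=\ell_j+b_j$. Fix $\kappa'\in(1,\kappa)$ and a small $\delta>0$. We use Lemma \ref{synth} with $\vartheta'=\pi/(2\kappa')$ and accuracy $\e^{P+a+1}$, and with an integer $m$ that serves both classes. Let $Y,Y'$ be spanned by all the $\Psi_\mu$ of the two classes with $N\le\mu\le\e^{-\delta}$. Let $\varphi,\varphi'$ be the sums of these basis vectors. They will be normalized at the end.

\medskip\noindent\textbf{Step (1):} \emph{The observation.}
For $c>0$, the function $\cosh(c\arccos\zeta)$ is holomorphic for $\re\zeta>0$, because the two boundary values of $\arccos$ on $[1,\infty)$ are opposite. Its modulus is at most $e^{c\pi/2}$ in this half-plane and at most $1$ on $[1,\infty)$. Hence
\[
G(t)=\e^a\,t^me^{-t/\cos\vartheta'}\cosh\Big(\frac{2aN}\pi\arccos\big((\ell/t)^{\kappa'}\big)\Big)
\]
satisfies the hypothesis of Lemma \ref{synth}, and $|G|\le C\e^a$ on $(0,\ell]$. On $[\ell,T]$, the function $G$ is positive and comparable to $\e^{a\theta'(t)}$, where $\theta'(t)=\frac2\pi\arcsin((\ell/t)^{\kappa'})$. In particular, $G\ge cG(d)$ on $[d-1/N,d]$. Since $\ell<d$ and $b_j<d$, it follows that, for some $c>0$,
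\begin{equation}\label{Gs}
\sup_{(0,d]}|G|\le CG(d),\qquad I^\alpha G(d)\ge cN^{-\alpha}G(d),\qquad |I^\alpha G(b_j)|\le\e^cG(d).
\end{equation}
With the coefficients from Lemma \ref{synth}, put $\chi=\sum c_\mu\Psi_\mu\in Y$ and $B_Y(\zeta_1,\zeta_2)=\zeta_1\chi+\zeta_2A\chi$. Then
\begin{equation}\label{obs}
B_Y^*\cK(t)\varphi=(I^\alpha G(t),G(t))+O(\e^{P+a+1}),\qquad 0\le t\le T .
\end{equation}
Therefore $\|(L_\ell^Y)^*\varphi\|\le C\e^a$.

\medskip\noindent\textbf{Step (2):} \emph{The control.}
Choose real numbers $\beta_1,\dots,\beta_{2m+3}$ such that
\[
\sum_n\beta_nn^{\alpha-1}=1,\qquad \sum_n\beta_nn^l=\sum_n\beta_nn^{\alpha+l}=0\quad(l=0,\dots,m).
\]
The $2m+3$ exponents are distinct, so this generalized Vandermonde system is solvable. Put $\omega=N^{3/(\alpha-1)}\ge N^3$ and
\[
w^0(t)=\omega^{1-\alpha}\sum_n\beta_ne^{-n\omega t}\big((n\omega)^\alpha,-1\big).
\]
This function vanishes to order $m+1$ at $0$. Both components of $t^{\gamma-1}w^0(t)$ are therefore bounded by $C\omega^{m+2}|t|^me^{-|t|}$ for $|\arg t|<\vartheta'$. Applying Lemma \ref{synth} to each component, we obtain $B_{Y'}$ of norm $\e^{-O(\delta)}$ such that
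\[
w(t)=t^{1-\gamma}B_{Y'}^*\cK(t)\varphi'=w^0(t)+O(\e^{P+a+1-\delta}),\qquad 0\le t\le\ell_{j-1}.
\]
For every $s>0$,
\[
\int_0^\infty e^{-st}\cK(t)B_Y(s^\alpha,-1)\rd t=(s^\alpha-A)^{-1}(s^\alpha\chi-A\chi)=\chi .
\]
Since $\sum\beta_n=0$, we get $\int_0^\infty\cK(t)B_Yw^0(t)\rd t=0$. The part of this integral over $t>\ell_{j-1}$ is $O(e^{-c\omega})$. As $\|B_Y\|\le\e^{-O(\delta)}$ and $\delta$ is small, $\|L^Yw\|\le\e^P$.

\medskip\noindent\textbf{Step (3):} \emph{The memory.}
Let $r\in\{b_j,d\}$ and $s>0$. In the first integral below, the part of $G$ on $(r,\infty)$ contributes zero, because $I^\alpha$ multiplies Laplace transforms by $s^{-\alpha}$. Hence
\begin{align*}
\int_0^\infty e^{-st}\big[s^\alpha I^\alpha G-G\big](t+r)\rd t
&=\frac1{\Gamma(\alpha)}\int_0^rG(\tau)\int_0^\infty e^{-t}\big(t+s(r-\tau)\big)^{\alpha-1}\rd t\rd\tau\\
&=s^{\alpha-1}I^\alpha G(r)+O(G(d)).
\end{align*}
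Here we used $0\le(t+t')^{\alpha-1}-t'^{\,\alpha-1}\le t^{\alpha-1}$. Take $s=n\omega$ and sum with the weights $\omega^{1-\alpha}\beta_n$. By \eqref{obs} and Step (2),
\[
\int_0^{\ell_{j-1}}\langle\cK(t+r)B_Yw(t),\varphi\rangle\rd t=I^\alpha G(r)+O(N^{-3}G(d)).
\]
Indeed, the approximation errors and the integral over $t>\ell_{j-1}$ are $O(\e^a)$, which is negligible because $\theta'(d)<1$. The two shifts in $M_{j,j-1}$ are $d$ and $b_j$. Thus \eqref{Gs} gives
\[
\langle M^Y_{j,j-1}w,\varphi\rangle\ge cN^{-\alpha}\e^{a\theta'(d)} .
\]

Finally, normalize $\varphi$ and $\varphi'$, whose norms lie in $[1,\e^{-\delta}]$, and multiply $B_Y$ and $B_{Y'}$ by $\e^{\sqrt\delta}$. The first two inequalities of \eqref{three} then hold, and the last lower bound loses at most a factor $\e^{2\sqrt\delta+2\delta}$. Also $\|A^nB_Y\|+\|A^nB_{Y'}\|\le\e^{\sqrt\delta-(n+C)\delta}$ with an absolute constant $C$. Letting $\delta\downarrow0$ and $\kappa'\uparrow\kappa$ sufficiently slowly as $\e\downarrow0$ completes the proof.
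\end{proof}

\subsection{Construction of the examples}
A \emph{family of blocks} consists, for each small $\e$, of
\begin{itemize}
\item a space $X_\e$ spanned by functions $\Psi_\mu$ with $\sqrt N\le\mu\le\e^{-o(1)}$;
\item an operator $B_\e$ from a Euclidean space into $X_\e$, with $\|A^nB_\e\|\to0$ for every $n$;
\item targets in $X_\e$ that remain bounded as $\e\downarrow0$.
\end{itemize}

\begin{lem}\label{glue}
Fix $a_0,\dots,a_p>0$, an index $j$ and $r>0$. Suppose that for each $\delta>0$ there is a family of blocks whose error, for the parameters $\lambda_i=\e^{2a_i}$ and small $\e$, satisfies $\|e_j\|\ge\e^{-r+\delta}$. Then there are an admissible $B$ and smooth targets such that, for $\lambda_i=\lambda^{a_i}$,
\[
\limsup_{\lambda\downarrow0}\frac{\log\|e_j\|}{\log(1/\lambda)}\ge\frac r2 .
\]
A target that vanishes in all the blocks can be taken to be zero.
\end{lem}
\begin{proof}
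For $n=1,2,\dots$, take a block from the family with $\delta=1/n$ and multiply its targets by $\e^{1/n}$. By linearity, $\|e_j\|\ge\e^{-r+2/n}$. Choose $\e=\e(n)<1/n$ so small that $\|A^nB_\e\|\le1/2$, that $\|A^n\xi_i\|\le1$ for all $i$, and that the eigenvalues of this block exceed those of the preceding ones.

The errors depend on $B_\e$ only through $B_\e B_\e^*$, and they depend on it continuously. We may therefore replace $B_\e$ by the positive definite operator $B^{(n)}=(B_\e B_\e^*+cI)^{1/2}$ on $X_\e$. For sufficiently small $c>0$, we still have $\|e_j\|\ge\frac12\e^{-r+2/n}$ and $\|A^nB^{(n)}\|\le1$.

Let $B$ be the direct sum of the $B^{(n)}$ and of $e^A$ on the orthogonal complement of the blocks. It is self-adjoint and injective, and $A^mB$ is bounded for every $m$. Its matrix entries in the eigenbasis thus decay faster than every power of the larger eigenvalue, so its kernel is smooth. Since $\Lambda\subset[2,\infty)$, the sums over $n$ of the block targets converge in every $D(A^m)$, and so are smooth. The system \eqref{loop} splits along the blocks. The assertion follows by taking $\lambda=\e(n)^2$.
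\end{proof}

\begin{proof}[Proof of Theorem \ref{graded}]
Choose $a>a_j$ with $r=a_{j-1}-a\theta_j>0$, and apply Lemma \ref{link} with $P=a_{j-1}$. On $Y\oplus Y'$, take
\[
B_\e=B_Y+\e^{a_{j-1}}B_{Y'},\qquad \xi_{j-1}=\varphi'+L^{Y'}w+\e^{-a_{j-1}}L^Yw,
\]
and let the other targets vanish. This is a family of blocks.

The solution of \eqref{loop} vanishes before stage $j-1$. Substitution shows that $e_{j-1}=\varphi'$ and $v_{j-1}=\e^{-a_{j-1}}w$. Lemma \ref{key} then gives $\e^{a_j}\|v_j\|\le C\e^{a_j\theta_j-a_{j-1}}$. At stage $j$,
\[
\langle e_j,\varphi\rangle=-\e^{-a_{j-1}}\langle M^Y_{j,j-1}w,\varphi\rangle-\big(v_j,(L^Y_{\ell_j})^*\varphi\big).
\]
By \eqref{three}, the first term has modulus at least $\e^{-r+o(1)}$, and the second is $O(\e^{-r+(a-a_j)(1-\theta_j)})$. Since $\theta_j<1$, we obtain $\|e_j\|\ge\e^{-r+o(1)}$. Lemma \ref{glue} completes the proof.
\end{proof}

To multiply the gains of all the impulses, we connect $p$ such constructions by weak couplings.

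\begin{proof}[Proof of Theorem \ref{lower}]
The upper bound is given by Theorem \ref{upper}. Put $r_j=\sum_{1\le i\le j}(1-\theta_i)$, with $r_0=0$. Fix $\delta\in(0,1)$ and define
\[
\delta_p=\delta,\qquad \delta_{j-1}=\tfrac12(1-\theta_j)\delta_j .
\]
For each $j$, apply Lemma \ref{link} with $a=1+\delta_j$ and $P=2$, using different classes for different $j$. Denote the resulting objects by $Y_j,Y_j',\varphi_j,\varphi_j',w_j$, and their control space by $U_j=\R^2$.

\medskip\noindent\textbf{Step (1):} \emph{The couplings.}
Choose distinct $\nu_1,\dots,\nu_{p-1}\in\Lambda\cap[\sqrt N,2\sqrt N]$, and put
\[
Q_j(\mu)=\int_0^{\ell_j}t^{1-\gamma}k_{\nu_j}(t)k_\mu(t)\rd t
=\mu^{-3/2}\int_0^{\ell_j\mu^{1/\alpha}}t^\gamma k_1(t)E_{\alpha,\alpha}(-\nu_jt^\alpha/\mu)\rd t .
\]
By \eqref{ML} and dominated convergence, $\Gamma(\alpha)\mu^{3/2}Q_j(\mu)$ converges, uniformly for $\mu\ge N$, to
\[
\int_0^\infty t^\gamma k_1(t)\rd t=\frac{\gamma}{\Gamma(1-\gamma)}\int_0^\infty\frac{\widehat k_1(0)-\widehat k_1(s)}{s^{1+\gamma}}\rd s>0 .
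\]
Hence the operator $Q_j(-A)$ has an inverse of norm at most $\e^{-o(1)}$ on $Y_j\oplus Y_{j+1}'$. For $1\le j<p$, introduce two scalar control spaces $V_j,V_j'$, acting through the respective vectors
\[
\varsigma\big(\Psi_{\nu_j}+Q_j(-A)^{-1}\varphi_j\big),\qquad \varsigma\big(\Psi_{\nu_j}+Q_j(-A)^{-1}\varphi_{j+1}'\big).
\]
Here $\varsigma=\e^{o(1)}$ is chosen so that these vectors have norm at most one.

The state space of the block is the sum of all the $Y_j$, $Y_j'$ and $\R\Psi_{\nu_j}$. Its control space is the sum of all the $U_j$, $V_j$ and $V_j'$. Let $B^0$ be the sum of the operators $B_{Y_j}$. Let $B^1$ be the sum of the $B_{Y_j'}$ and of the scalar actuators just defined. Take
\[
B_\e=B^0+\e^{1+2\delta}B^1,\qquad \xi_0=\varphi_1',\qquad \xi_1=\dots=\xi_p=0 .
\]
This is a family of blocks. Arrange its components along the path
\begin{equation}\label{path}
Y_1',\ \ U_1\oplus Y_1,\ \ V_1,\ \ \R\Psi_{\nu_1},\ \ V_1',\ \ Y_2',\ \ U_2\oplus Y_2,\ \dots,\ U_p\oplus Y_p,
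\end{equation}
which has $n_0=5p-4$ edges. The operator $B^0$ acts within the nodes, while $B^1$ joins neighbouring nodes.

\medskip\noindent\textbf{Step (2):} \emph{Expansion in the coupling.}
For $\mathbf X=(e_i,\e v_i)_{i=0}^p$, put
\[
\|\mathbf X\|_*=\max_i\e^{r_i}(\|e_i\|+\|\e v_i\|).
\]
We use the same norm for data $(z_i,q_i)_{i=0}^p$. Let $\mathcal G$ map these data to the solution of \eqref{loop} for $B^0$, with all $\e_i=\e$. Lemma \ref{key} and \eqref{tele} show that $\mathcal G$ is bounded uniformly in $\e$. Since the $r_i$ increase, the same is true of
\[
\mathcal V\mathbf X=\Big(-\sum_{n\le i}M^1_{in}(\e v_n),\ (L^1_{\ell_i})^*e_i\Big)_{i=0}^p .
\]
With $\boldsymbol\xi=(\xi_i,0)_{i=0}^p$, the closed loop for $B_\e$ reads $\mathbf X=\mathcal G(\boldsymbol\xi+\e^{2\delta}\mathcal V\mathbf X)$. For small $\e$, therefore,
\[
\mathbf X=\sum_{n\ge0}\e^{2\delta n}(\mathcal G\mathcal V)^n\mathcal G\boldsymbol\xi .
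\]

The operator $\mathcal G$ preserves each node of \eqref{path}, and it is the identity on all nodes other than the $U_j\oplus Y_j$. The operator $\mathcal V$ maps each node into its neighbours. Thus the component of $\mathbf X$ in the last node is
\begin{equation}\label{lead}
\e^{2\delta n_0}\big(\mathbf S+O(\e^{2\delta})\big),
\end{equation}
with the remainder measured in $\|\cdot\|_*$. Here $\mathbf S$ is obtained from $\boldsymbol\xi$ by applying $\mathcal G\mathcal V$ exactly $n_0$ times, each time retaining only the component in the next node. We call these successive components the \emph{signal}. Their norms are uniformly bounded.

\medskip\noindent\textbf{Step (3):} \emph{The size of the signal.}
We claim that, up to an error $O(\e)$ in $\|\cdot\|_*$, the signal in $Y_j'$ vanishes before stage $j-1$ and equals $c_j\varphi_j'$ at that stage, where
\[
\e^{\delta_{j-1}}\le\e^{r_{j-1}}|c_j|\le C .
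\]
For $j=1$ this holds with $c_1=1$. Assume it for $j$. Errors $O(\e)$ remain of that size under $\mathcal G$ and $\mathcal V$, so we may discard them.

The data entering $U_j\oplus Y_j$ have $z_i=0$ for all $i$, $q_i=0$ for $i<j-1$, and $q_{j-1}=c_jw_j$. Replace $z_{j-1}$ by $\e^{-1}c_jL^0w_j$. By \eqref{three}, this changes the data by $O(\e)$ in $\|\cdot\|_*$. The new solution vanishes before stage $j-1$ and has
\[
e_{j-1}=0,\qquad \e v_{j-1}=c_jw_j .
\]
At stage $j$, it satisfies
\[
\langle e_j,\varphi_j\rangle=-\e^{-1}c_j\langle M^0_{j,j-1}w_j,\varphi_j\rangle-\big(v_j,(L^0_{\ell_j})^*\varphi_j\big).
\]
Multiply by $\e^{r_j}$ and use \eqref{three}. The first term has modulus at least $\e^{\delta_{j-1}+\theta_j\delta_j+o(1)}$. The second is $O(\e^{\delta_j})$, because $\e^{r_j}\|\e v_j\|\le C$. Since $\theta_j<1$, we conclude that
\begin{equation}\label{gain}
\e^{r_j}|\langle e_j,\varphi_j\rangle|\ge\e^{(1+\theta_j)\delta_j/2+o(1)} .
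\end{equation}

Suppose that $j<p$. As $e_i=0$ for $i<j$, the signal in the next four nodes vanishes before stage $j$. By the definition of $Q_j$, its value at stage $j$ is $-\varsigma^2\langle e_j,\varphi_j\rangle\Psi_{\nu_j}$ in $\R\Psi_{\nu_j}$, and $\varsigma^4\langle e_j,\varphi_j\rangle\varphi_{j+1}'$ in $Y_{j+1}'$. Together with \eqref{gain}, this proves the claim for $j+1$.

For $j=p$, relations \eqref{gain} and \eqref{lead} show that the closed loop satisfies $\|e_p\|\ge\e^{-r_p+(2n_0+1)\delta}$ for small $\e$. Since $\delta$ is arbitrary, Lemma \ref{glue} applies with $r=r_p$.
\end{proof}

Theorems \ref{upper} and \ref{graded} give the following criterion.

\begin{cor}
Fix a schedule satisfying (S). Call exponents $a_0,\dots,a_p>0$ \emph{universal} if, for $\lambda_j=\lambda^{a_j}$, the errors $e_0,\dots,e_p$ tend to zero for every system satisfying Assumption \ref{ass}, all targets and every family of closed-loop mild solutions.
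\begin{itemize}
\item[(i)] Equal exponents are universal if and only if $b_1=\dots=b_p=0$.
\item[(ii)] If $b_1,\dots,b_p>0$, the exponents are universal if and only if $a_{j-1}\le\theta_ja_j$ for $1\le j\le p$.
\end{itemize}
\end{cor}

\section{Application to the equation on an interval}\label{s6}

The operator in the example of \cite{AMD} is the Dirichlet second derivative on an interval. For this operator the divergence does not occur. The proof adapts the normal family argument of Schwartz \cite{Sc} for sums of exponentials.

\begin{theorem}\label{oneD}
Let $\X=L^q(0,\pi)$ with $1<q<\infty$, and let $A$ be the Dirichlet second derivative. Assume (H0) and (F). For any schedule with $\ell_j>0$ and for $\lambda_0=\dots=\lambda_p=\lambda$, every family of closed-loop mild solutions satisfies $x^\lambda(\tau_{j+1})\to\xi_j$ for $0\le j\le p$.
\end{theorem}
\begin{proof}
We first show that, for each $\ell>0$, all finite sums $G=\sum c_nk_{n^2}$ satisfy
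\begin{equation}\label{sch}
\int_0^\infty t^{1-\gamma}|G|^2\rd t\le C\int_0^\ell t^{1-\gamma}|G|^2\rd t .
\end{equation}
The left side is finite by \eqref{ML}. Normalize it to be $1$; the constants below are then independent of $G$. The Cauchy--Schwarz inequality gives $|\widehat G(s)|\le C(\re s)^{-\gamma/2}$.

Write $\widehat G(s)=R(s^\gamma)$, where $R(z)=\sum c_n(z^2+n^2)^{-1}$. The function $R(z)\sinh\pi z$ is odd, entire and of exponential type. It is bounded by $Ce^{\pi|z|}$ on the two sectors $|\arg(\pm z)|\le\pi\gamma/4$. The two remaining sectors have opening less than $\pi$. By the Phragm\'en--Lindel\"of theorem, $|R(z)\sinh\pi z|\le Ce^{C|z|}$ on $\mathbb C$.

Fix $\phi\in(\pi/2,\pi/\alpha)$. Since $R$ is even and holomorphic in the unit disc, it follows that
\[
|\widehat G(s)-\widehat G(0)|\le C|s|^\alpha e^{C|s|^\gamma},\qquad |\arg s|\le\phi .
\]
Inversion along the rays $\arg s=\pm\phi$ gives $G(t)=\frac1{2\pi i}\int e^{st}(\widehat G(s)-\widehat G(0))\rd s$. As $\gamma<1$, the normalized sums are locally uniformly bounded for $|\arg t|<\phi-\pi/2$, and they satisfy $|G(t)|\le Ct^{-1-\alpha}$ for $t\ge\ell$.

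If \eqref{sch} failed, the integral on its right side would tend to zero along a sequence of normalized sums. By Montel's theorem and the identity theorem, a subsequence would converge to zero locally uniformly. Dominated convergence on $(\ell,\infty)$ would then contradict the normalization. This proves \eqref{sch}.

Apply \eqref{sch} to the coordinates of $B^*\cK(t)^*x^*$ in an orthonormal basis of $\U$, where $x^*$ is a sine polynomial. By density, $\|L_T^*x^*\|\le C\|L_{\ell_j}^*x^*\|$ on $\X^*$. For $i<j$, we can write $M_{ji}v=L\tilde v$ with $\|\tilde v\|_{\cU_T}\le2\|v\|$. Hence $\cN_j(M_{ji}v_i)\le C\cE_i$, and \eqref{energy} gives
\[
\cE_j\le2\cN_j(z_j)+C\sum_{i<j}\cE_i .
\]
Condition (R) holds for this $A$. The compactness argument in the proof of Theorem \ref{upper} now shows, by induction, that $\cE_j\to0$.
\end{proof}

\section{Conclusions}
For nondecreasing control intervals and bounded nonlinear terms, each non-instantaneous impulse can amplify the error of the resolvent feedback by the power $\lambda^{-(1-\theta_j)/2}$. When all impulses have positive duration, the product of these powers is the exact worst-case rate, and it is attained by a linear equation on a square. The condition $a_j\ge a_{j-1}/\theta_j$ is then exactly what makes the parameters $\lambda^{a_j}$ work for every system. On an interval, no grading is needed. We have not determined the exact exponent for schedules that violate (S), nor whether it can be attained with a scalar control.

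\end{document}
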